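# On the Complexity of Item-Symmetric Mechanism Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Daskalakis and Weinberg gave a PTAS for revenue maximization with a constant number $k$ of independent bidders, each additive up to a demand of at most $C$, whose values for $n$ items follow item-symmetric distributions on $[0,1]^n$. It loses $\epsilon C$ in revenue and runs in time $n^{O(1/\epsilon^{2k})}$. We determine how far it can be improved. For small $\epsilon$ and $n\ge 1/\epsilon^2$, the number of samples that is necessary and sufficient is

$$\Big(1+\epsilon\sqrt{\ln(2n/C)}\Big)^{\Theta(1/\epsilon^2)}.$$

This is $2^{\Theta(1/\epsilon)}$ for additive bidders. For unit-demand bidders it grows with $n$, and equals $(\log n)^{\Theta(1/\epsilon^2)}$ once $n$ is large.

The lower bound holds for a single bidder with correlated values. It also applies to a designer who knows the distribution exactly, in which case it bounds the length of the mechanism's description plus the number of samples the mechanism draws. The upper bound is achieved by a mechanism that is exactly Bayesian incentive compatible in expectation over its samples. Its running time matches the bound up to a factor polynomial in $n$, so it is an efficient PTAS. Finally, when the distribution is given by a sampling circuit, approximating the optimal revenue to within inverse-polynomial error is NP-hard.

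## 1 Introduction

How much must a seller learn about her buyers when the items for sale are statistically interchangeable? Without any structure, she must learn a great deal. Lotteries tailored to individual types can earn far more than simple prices [BCKW10, HN13], and Dughmi, Han and Nisan [DHN14] showed that near-optimal revenue from one buyer with correlated values can require exponentially many samples and exponentially long descriptions.

One way around this is to assume that values are independent across items. Polynomially many samples then suffice for bounded values [GW18]. Exact optimization remains #P-hard [DDT14], even for identically distributed items [LLW26], but a single buyer admits approximation schemes [KMS+19, LSX26].

Daskalakis and Weinberg [DW12] took a different route. They allow arbitrary correlation, and ask only that each bidder's distribution be *item-symmetric*, that is, invariant under permutations of the items.

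> **The BIC $k$-bidders problem.** There are $n$ items and $k$ bidders. Bidder $i$ is additive up to a demand $C_i\le n$, and draws her values independently of the other bidders from an item-symmetric distribution $\mathcal F_i$ on $[0,1]^n$. Let $C=\max_i C_i$. Find a Bayesian incentive compatible (BIC), individually rational (IR) mechanism whose revenue is at least $\mathrm{OPT}-\epsilon C$.

Their algorithm rounds values to multiples of about $\epsilon^2$. Up to permutation, this leaves $n^{\Theta(1/\epsilon^2)}$ types per bidder and $n^{O(1/\epsilon^{2k})}$ bidder profiles. Later algorithms run in time polynomial in the number of types [CDW12], which still leaves $1/\epsilon^2$ in the exponent of $n$; the same bound is used for one bidder in [KMS+19]. The hard instances of [DHN14] are not item-symmetric, and we know of no earlier lower bound that excludes an FPTAS for this problem.

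We show that the cost of the problem is governed by a single quantity,

$$\Gamma=\big(1+\epsilon\sqrt L\big)^{1/\epsilon^2},\qquad\text{where } L=\ln(2n/C).$$

Our lower bound concerns *schemes with budget $B$*, defined in Section 2. Such a scheme receives $B$ samples and $B$ bits of arbitrary advice about the distribution, and its mechanism may draw $B$ more samples when it is run.

**Theorem 1 (Lower bound).** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for all $\epsilon\le\epsilon_0$, $n\ge\epsilon^{-2}$ and $1\le C\le n$. For every scheme with budget at most $\Gamma^c$, there is an item-symmetric distribution on $[0,1]^n$, for one bidder with demand $C$, on which the scheme fails with probability at least $9/10$ to output a BIC and IR mechanism with revenue at least $\mathrm{OPT}-\epsilon C$. This remains true if the output only has to be $\epsilon^2C$-BIC.*

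**Theorem 2 (Matching upper bound).** *For every fixed $k$ and all $\epsilon\in(0,1)$, the BIC $k$-bidders problem is solved by a mechanism that draws $\Gamma^{O(1)}$ samples from each $\mathcal F_i$ and runs in time $\mathrm{poly}(n)\cdot\Gamma^{O(1)}$. Its incentive, participation and revenue guarantees hold in expectation over these samples. The hidden constants depend only on $k$.*

The two extreme demands behave differently.

| Bidders | Range of $n$ | Samples necessary and sufficient |
|---|---|---|
| Additive ($C=n$) | $n\ge\epsilon^{-2}$ | $2^{\Theta(1/\epsilon)}$ |
| Unit-demand ($C=1$) | $\epsilon^{-2}\le n\le e^{1/\epsilon^2}$ | $2^{\Theta(\sqrt{\log n}/\epsilon)}$ |
| Unit-demand ($C=1$) | $n\ge e^{1/\epsilon^3}$ | $(\log n)^{\Theta(1/\epsilon^2)}$ |

**Remark 1.** We comment on the scope of these theorems.

- Theorem 1 extends to $k$ bidders by adding bidders whose values are zero.
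- It covers both input models of [DW12]. An algorithm may query an exact integration oracle as it likes while designing the mechanism, because its output can be treated as advice. We do require that the finished mechanism access the distribution only by sampling, as the mechanism of [DW12] does.
- The hard distributions are correlated. We claim no lower bound for i.i.d. values or for monotone hazard rate marginals.
- The mechanism of Theorem 2 is exactly BIC in the same sense as that of [DW12], which also draws samples when it is run. We do not treat bidders with budgets.

**Corollary 1.** *Fix $k$, and consider schemes as in Theorem 1.*

1. *The problem can be solved in time $\mathrm{poly}(n)\cdot f(\epsilon)$, with $f(\epsilon)=2^{O(1/\epsilon^2)}$ for all demands and $f(\epsilon)=2^{O(1/\epsilon)}$ for additive bidders. A scheme with budget $\mathrm{poly}(n)\cdot f(\epsilon)$ needs $f(\epsilon)=2^{\Omega(1/\epsilon^2)}$ for a unit-demand bidder and $f(\epsilon)=2^{\Omega(1/\epsilon)}$ for an additive bidder.*
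2. *For large $n$, the least revenue loss achievable with polynomial time and budget is $\Theta(C\sqrt L/\log n)$, with a constant that depends on the polynomial. This is $\Theta(n/\log n)$ for additive bidders and $\Theta(1/\sqrt{\log n})$ for unit-demand bidders.*

One might hope for an FPTAS when the seller is handed the code that generates the values. We rule this out as well, though without an exponential rate.

**Theorem 3 (Explicit distributions).** *Consider one additive bidder whose value vector is a uniformly random permutation of the output of a given circuit on uniformly random bits. It is NP-hard to distinguish $\mathrm{OPT}\le n/4$ from $\mathrm{OPT}\ge n/4+1/(2n^2)$. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm constructs and runs a solution with polynomially bounded payments in time polynomial in $1/\epsilon$ and the size of the circuit.*

Section 2 fixes the model, and Section 3 explains the ideas and their origins. Section 4 describes the geometry of sorted types. Sections 5 and 6 use it to prove Theorems 1 and 2. The appendices prove the lemmas, Theorem 3 and Corollary 1.

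## 2 Preliminaries and notation

Bidders are risk-neutral and quasi-linear. Bidder $i$ values a set at the sum of its $C_i$ most valuable items, and a feasible mechanism never gives her more than $C_i$ items. Allocation probabilities that respect supply and demand in expectation can be implemented efficiently by a feasible lottery [DW12, App. C].

A mechanism is *$\gamma$-BIC* if no type in $[0,1]^n$ gains more than $\gamma$ in expectation by misreporting when the others are truthful. It is *BIC* if it is $0$-BIC, and *IR* if every truthful type has nonnegative expected utility. We write $\mathrm{OPT}$ for the supremum of the revenue of BIC and IR mechanisms, so $\mathrm{OPT}\le kC$. Running times omit a polynomial factor in the bit length of the numbers.

**Definition 1 (Scheme).** Fix $n$, $C$ and $\epsilon$. A single-bidder *scheme with budget $B$* has random coins and receives $B$ training samples from $\mathcal F$. It also receives at most $B$ bits of advice, which may depend arbitrarily on $\mathcal F$, the coins and the training samples.

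The scheme outputs a mechanism. The allocation of this mechanism is a lottery determined by the coins, the training samples, the advice, the report, and $B$ fresh samples drawn at run time. Its payments may depend on anything. Incentives and revenue are evaluated in expectation over the fresh samples and the lottery.

A vector is *sorted* if it is nonincreasing. Let $e_j$ be the indicator vector of the first $j$ coordinates, let $S_j(v)=\langle v,e_j\rangle$, and let

$$X=\Big\{x\in[0,1]^n:\ x\text{ is sorted and }\textstyle\sum_h x_h\le C\Big\}.$$

A *ranking* $\sigma$ is a permutation, with $\sigma(h)$ the item ranked $h$-th. We write $\sigma\cdot t$ for the vector that gives item $\sigma(h)$ the value $t_h$. A draw from an item-symmetric distribution has the form $\sigma\cdot t$, where $t$ is sorted and $\sigma$ is uniform and independent of $t$.

Fix a mechanism, and suppose bidder $i$ reports $\sigma\cdot t$ with $\sigma$ uniform while the others are truthful. Let $\pi_i(t)_h$ be the probability that she receives item $\sigma(h)$, and let $q_i(t)$ be her expected payment. The following is the form in which we need the symmetry and strong-monotonicity theorems of [DW12].

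**Lemma 1.** *For a BIC and IR mechanism and sorted $t,t'$, we have $\pi_i(t)\in X$ and*

$$\langle t,\pi_i(t)\rangle-q_i(t)\ \ge\ \max\{0,\ \langle t,\pi_i(t')\rangle-q_i(t')\}.$$

Finally, define

$$H(\delta)=\delta^{-1}\ln\big(1+\sqrt{\delta L}\big),$$

so that $\Gamma=e^{H(\epsilon^2)}$. We will use that $H(\delta)/A\le H(A\delta)\le H(\delta)$ for $A\ge1$, and that $H(\delta)=\Omega(\delta^{-1/2})$ for $\delta\le1$.

## 3 Overview of our Approach

**Which types can be told apart?** By Lemma 1, a mechanism only ever pairs a sorted type with a sorted allocation. Two types are therefore close whenever their partial sums are close, even if their coordinates are not. Up to an error of $\delta C$, we show that there are $e^{\Theta(H(\delta))}$ different types. The covering bound applies Bronshtein's theorem on convex functions [Bro76] to each dyadic range of ranks. The packing bound encodes a word in the way values fall across ranks.

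**From $\delta$ to $\sqrt\delta$.** As in [DHN14], we give each of many well-separated types a hidden scale, drawn from an equal-revenue distribution. A seller who knows the scales can offer each type a lottery that the other types like less.

In the symmetric setting this advantage is only $\delta$, and using it once would yield the exponent $H(\epsilon)$ instead of $H(\epsilon^2)$. We therefore use about $\delta^{-1/2}$ scales, with allocations that increase gradually from one to the next, and collect the advantage at every step. Balseiro, Besbes and Castro [BBC21] found a similar amplification for approximately truthful single-item mechanisms. In our construction the slack comes from tailoring, and the mechanism is exactly truthful.

**Exact truthfulness without enumerating profiles.** Our mechanism uses the replica–surrogate matching of Hartline, Kleinberg and Malekian [HKM11], with the price discount of [DW12]. See [RW15, COVZ21] for later versions of this transformation. The matching needs exact interim allocations. These are averages over all rankings of the other bidders, and computing them is what makes the linear program of [DW12] so large.

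Optimizing over a sample of profiles, as in [CDW12], would give only approximate truthfulness. We instead plant the *reported* rankings at a secret position in the sample. Conditioned on the sample, the interim allocations computed from it are then exactly right.

## 4 The Geometry of Sorted Types

**Definition 2 (Separated family).** Sorted vectors $v^1,\dots,v^N\in[0,1]^n$ form a *$\delta$-separated family* if

- the sums $S_C(v^s)$ have a common value $W\in[C/2,C]$; and
- there are $y^1,\dots,y^N\in X$ with $\langle v^t,y^s\rangle\le\langle v^s,y^s\rangle-\delta C$ for all $t\ne s$.

**Lemma 2 (Packing).** *There are absolute constants $c_1,\delta_0>0$ such that, for $\delta\le\delta_0$ and $n\ge2/\delta$, there is a $\delta$-separated family with $\ln N\ge c_1H(\delta)$.*

For the matching covering bound, define a distance between sorted vectors by

$$\Delta(v,w)=\max_j\frac{|S_j(v)-S_j(w)|}{\max\{j,C\}}\le1.$$

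Every $x\in X$ can be written as $\sum_j\beta_je_j$ with $\beta_j\ge0$, $\sum_j\beta_j\le1$ and $\sum_jj\beta_j\le C$. Hence

$$|\langle v-w,x\rangle|\le 2C\,\Delta(v,w)\qquad\text{for all }x\in X.\tag{1}$$

**Lemma 3 (Covering).** *For $\delta\le1$, the sorted vectors in $[0,1]^n$ can be partitioned into at most $N_\delta=e^{O(H(\delta))}$ cells of $\Delta$-diameter at most $\delta$. Consequently, two independent lists of $r\ge N_\delta/\delta^2$ i.i.d. sorted vectors from the same distribution can be paired so that the expected average distance within pairs is at most $2\delta$.*

Both lemmas are proved in Appendix B.

## 5 The Lower Bound

Fix a positive integer $K$, let $\delta=1/(2K^2)$, and take a $\delta$-separated family. For each *level* $\ell\in\{0,\dots,K\}$, let $\alpha_\ell=(K+\ell)/(2K)$. A *random level* is at least $\ell$ with probability $1/(2\alpha_\ell)$. In particular, it equals $K$ with probability $1/2$.

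Given an assignment of levels $\lambda:[N]\to\{0,\dots,K\}$, let $\mathcal F_\lambda$ be the distribution of $\alpha_{\lambda(s)}\,\sigma\cdot v^s$, with $s$ and $\sigma$ uniform. It is item-symmetric. We choose the $\lambda(s)$ to be independent random levels.

The next two lemmas, proved in Appendix C, compare a seller who knows $\lambda$ with one who does not.

**Lemma 4 (An informed seller).** *There are numbers $P_0,\dots,P_K\in[0,1]$, whose mean at a random level is at least $\frac12+\frac1{24K}$, such that for every $\lambda$,*

$$\mathrm{OPT}(\mathcal F_\lambda)\ge \frac WN\sum_sP_{\lambda(s)}.$$

**Lemma 5 (An uninformed seller).** *Fix a scheme with budget $B$, and let $T=2^{B+1}(K+1)^{2B}$. There is a random variable $G\ge0$, depending on $\lambda$ and on the scheme's coins and training samples, with*

$$\mathbb E[G]\le2\sqrt{\ln(T+1)/N},$$

*such that whenever the output is IR and $\gamma$-BIC, its revenue on $\mathcal F_\lambda$ is at most $W(\frac12+G)+K\gamma$.*

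*Proof of Theorem 1:* Let $K=\lfloor1/(200\epsilon)\rfloor$. Then $20000\epsilon^2\le\delta\le80000\epsilon^2$, so $n\ge2/\delta$. Lemma 2 gives a family with $N\ge\Gamma^{2c}$ for an absolute constant $c>0$. Thus $B\le\sqrt N$ and $N\ge2^{\Omega(K)}$.

Apply Hoeffding's inequality to Lemma 4 and Markov's inequality to Lemma 5. For small $\epsilon$, with probability at least $9/10$ we have both

$$\mathrm{OPT}\ge W\Big(\frac12+\frac1{24K}-\frac1{100K}\Big)\qquad\text{and}\qquad G\le\frac1{100K}.$$

For $\gamma=\epsilon^2C\le2\epsilon^2W$, we have $K\gamma\le W/(20000K)$. So on this event, an IR and $\gamma$-BIC output falls short of $\mathrm{OPT}$ by at least

$$\frac WK\Big(\frac1{24}-\frac2{100}-\frac1{20000}\Big)>\frac W{100K}\ge2\epsilon W\ge\epsilon C.$$

By averaging, some fixed $\lambda$ makes the scheme fail with probability at least $9/10$. $\square$

## 6 A Matching Mechanism

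Set

$$\eta=\frac{\epsilon}{20k},\qquad\delta=\eta^2,\qquad r=\Big\lceil \frac{N_\delta}{\delta^2}\Big\rceil,\qquad R=\Big\lceil\frac{n^2}{\delta^2}\ln\frac{krn}{\delta}\Big\rceil.$$

A *scenario* is a tuple of $k$ rankings, one for each bidder.

**Phase 1: Hiding the Rankings**

1. Write bidder $i$'s report as $\sigma_i\cdot t_i$ with $t_i$ sorted, breaking ties uniformly at random.
2. Draw a uniform permutation $\rho$ and a uniform index $J\in[R]$.
3. Form a list of scenarios $(\sigma_1^g,\dots,\sigma_k^g)$, for $g\in[R]$. Scenario $J$ is $(\rho\circ\sigma_1,\dots,\rho\circ\sigma_k)$. The others are independent and uniform.

**Phase 2: Designing for Surrogates**

1. For each $i$, draw $r$ samples from $\mathcal F_i$ and sort each one. These are the *surrogates* $w_i^1,\dots,w_i^r$.
2. Solve the following linear program, using a solver that sees only the surrogates and the list of scenarios.

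For $\mathbf a\in[r]^k$ and $g\in[R]$, the variable $\phi_{ih}(\mathbf a,g)\ge0$ is the probability that bidder $i$ gets the item she ranks $h$-th. For each bidder $i$ and surrogate $a\in[r]$ there are also a vector $\pi_i^a$, a price $q_i^a$ and a regret $\xi_i^a$. Put $\pi_i^0=0$ and $q_i^0=0$. The constraints are:

- **Feasibility.** For all $\mathbf a$ and $g$, we have $\sum_h\phi_{ih}(\mathbf a,g)\le C_i$ for each bidder $i$, and $\sum_i\phi_{i,(\sigma_i^g)^{-1}(j)}(\mathbf a,g)\le1$ for each item $j$.
- **Interim allocations.** The coordinate $\pi_{ih}^a$ is the average of $\phi_{ih}(\mathbf a,g)$ over all $g$ and all $\mathbf a$ with $a_i=a$. Each $\pi_i^a$ is sorted.
- **Regret.** For all $b\in\{0,\dots,r\}$, we have $\xi_i^a\ge(\langle w_i^a,\pi_i^b\rangle-q_i^b)-(\langle w_i^a,\pi_i^a\rangle-q_i^a)$.

The objective is to maximize

$$\frac1r\sum_{i,a}\big(q_i^a-\xi_i^a/\eta\big).$$

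The zero solution is feasible. The constraints with $b=0$ and $b=a$ bound each term of the objective by $C$. Let $\mathrm{LP}\ge0$ denote the optimal value.

**Phase 3: Matching and Allocation**

1. For each $i$, draw $r-1$ fresh samples from $\mathcal F_i$ and sort each one. Insert $t_i$ among them at a uniform position, and call the $r$ resulting vectors *replicas*.
2. Give the edge between replica $u$ and surrogate $a$ the weight $\langle u,\pi_i^a\rangle-(1-\eta)q_i^a$. Compute a maximum-weight matching, not necessarily perfect, and its VCG prices. Extend it to a perfect matching. Do all this without using the position of $t_i$.
3. Let $a_i$ be the surrogate matched to $t_i$. If this edge was added in the extension, bidder $i$ receives and pays nothing. Otherwise she is *served*: she receives item $\sigma_i(h)$ with probability $\phi_{ih}(\mathbf a,J)$, and pays $(1-\eta)q_i^{a_i}$ plus her VCG price.

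The allocation is feasible, because item $j$ plays the role of item $\rho(j)$ in scenario $J$. The next three lemmas are proved in Appendix D.

**Lemma 6.** *The mechanism is BIC and IR.*

**Lemma 7.** *Its expected revenue is at least $(1-\eta)(\mathbb E[\mathrm{LP}]-8kC\eta)$.*

**Lemma 8.** *$\mathbb E[\mathrm{LP}]\ge\mathrm{OPT}-10kC\eta$.*

*Proof of Theorem 2:* By the three lemmas and $\mathrm{OPT}\le kC$, the mechanism is BIC and IR, and earns at least $\mathrm{OPT}-19kC\eta\ge\mathrm{OPT}-\epsilon C$. It draws fewer than $2r$ samples per bidder, and its running time is polynomial in $r^k$, $R$ and $n$. Since $H(\delta)\le(20k)^2H(\epsilon^2)$ and $H(\epsilon^2)=\Omega(1/\epsilon)$, we have $r=\Gamma^{O(1)}$. $\square$

## Appendix A: Proof of Lemma 1

Consider type $\sigma\cdot t$, and average over $\sigma$ both her IR constraint and her constraint against reporting $\sigma\cdot t'$. This gives the displayed inequality. The bounds on the coordinates of $\pi_i(t)$ and on their sum follow from feasibility.

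It remains to show that $\pi_i(t)$ is sorted. Let $\tau$ swap two ranks $h<h'$. Averaging the constraint against reporting $(\sigma\circ\tau)\cdot t$ gives

$$(t_h-t_{h'})(\pi_i(t)_h-\pi_i(t)_{h'})\ge0.$$

This settles the case $t_h>t_{h'}$. If $t_h=t_{h'}$, then $(\sigma\circ\tau)\cdot t=\sigma\cdot t$, so $\pi_i(t)_h=\pi_i(t)_{h'}$. $\square$

## Appendix B: Proofs Omitted from Section 4

**Lemma 9.** *For even $d$ and $Q\ge2$, there is a set of at least $Q^{d/16}$ words in $[Q]^d$ such that every ordered pair of distinct words $s,t$ has $t_b<s_b$ in at least $d/8$ coordinates.*

*Proof.* Let $d'=d/2$. A Hamming ball of radius $d'/4$ in $[Q]^{d'}$ has at most $1.76^{d'}(Q-1)^{d'/4}\le Q^{7d'/8}$ elements. So a greedy choice gives at least $Q^{d'/8}$ words at pairwise distance at least $d'/4$.

Append to each word $s$ its complement $(Q+1-s_b)_b$. Each coordinate in which two of the original words differ now yields one coordinate with $t_b<s_b$. $\square$

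*Proof of Lemma 2:* Throughout, $\delta_0$ is sufficiently small. There are two cases.

**Case 1: $\delta L<2$.** Let $d$ be the largest even integer that is at most $\min\{1/(64\delta),\sqrt{L/\delta}/32\}$, and let $\theta=64\delta d$. Then

$$\min\{1/2,\sqrt{\delta L}\}\le\theta\le1\qquad\text{and}\qquad\theta d\le L/16.$$

As $n\ge2/\delta$ and $L\ge\ln2$, we also have $\theta\sqrt n\ge1$.

We cut the ranks into blocks. Put $p_0=\max\{\lceil C/2\rceil,\lceil\sqrt n\rceil\}$, and for $b\in[d]$ put

$$g_b=\lceil\theta p_{b-1}\rceil,\qquad\mu_b=p_{b-1}+g_b,\qquad p_b=p_{b-1}+2g_b.$$

Since $\theta p_{b-1}\ge1$, we have $p_b\le(1+4\theta)p_{b-1}$. Hence $p_d\le p_0(2n/C)^{1/4}\le n$. For the last inequality, use $p_0\le2\sqrt n$ if $p_0=\lceil\sqrt n\rceil$, and $p_0\le2C/3$ otherwise.

For $s\in\{0,1\}^d$, let $v^s$ equal $1$ on ranks up to $p_0$ and $0$ on ranks after $p_d$. On block $b$, let

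$$v^s_h=\begin{cases}1-\dfrac{2b-1-s_b}{2d}&\text{if }p_{b-1}<h\le\mu_b,\\[2mm]1-\dfrac{2b-1+s_b}{2d}&\text{if }\mu_b<h\le p_b.\end{cases}$$

This vector is sorted. The sums $S_{p_b}(v^s)$ do not depend on $s$, and

$$S_{\mu_b}(v^s)-S_{\mu_b}(v^t)=(s_b-t_b)\,\frac{g_b}{2d}.$$

Define

$$y^s=\frac1d\sum_{b:\,s_b=1}\frac{C}{2\mu_b}\,e_{\mu_b}.$$

It lies in $X$ because $\mu_b\ge C/2$. Take distinct words $s,t$ from Lemma 9, with alphabet $\{0,1\}$. Since $g_b/\mu_b\ge\theta/2$,

$$\langle v^s-v^t,y^s\rangle=\frac C{4d^2}\sum_{b:\,s_b=1,\ t_b=0}\frac{g_b}{\mu_b}\ \ge\ \frac{C\theta}{64d}=\delta C.$$

The sum $S_C(v^s)$ lies in $[C/2,C]$ and depends on at most one bit of $s$. So at least half of the words share a value $W$, and we keep those. Then $\ln N=\Omega(d)=\Omega(\sqrt{L/\delta})=\Omega(H(\delta))$.

**Case 2: $\delta L\ge2$.** Let $d$ be the largest even integer that is at most $1/(16\delta)$, and let $Q=\lfloor d^{-1}\log_{32}(n/C)\rfloor$. Since $\ln(n/C)\ge L/2$, we have $Q\ge\delta L\ge2$. For $s\in[Q]^d$, put

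$$j_b(s)=C\cdot32^{(b-1)Q+s_b}\le n,\qquad v^s=\frac1d\sum_be_{j_b(s)},\qquad y^s=\frac1d\sum_b\frac{C}{j_b(s)}\,e_{j_b(s)}.$$

Then $S_C(v^s)=C$ and $y^s\in X$. Moreover,

$$\langle v^t,y^s\rangle=\frac C{d^2}\sum_{b,b'}\min\Big\{1,\frac{j_{b'}(t)}{j_b(s)}\Big\}.$$

Compare this sum, term by term, with the sum for $t=s$.

- Terms with $b'>b$ equal $1$ in both sums.
- A term with $b'=b$ never increases. It decreases by at least $31/32$ when $t_b<s_b$.
- A term with $b'<b$ increases by at most $32^{-(b-b')}$.

So for distinct words from Lemma 9,

$$\langle v^s-v^t,y^s\rangle\ge\frac C{d^2}\Big(\frac{31}{32}\cdot\frac d8-\frac d{31}\Big)\ge\frac C{16d}\ge\delta C.$$

Finally, $\ln N\ge(d/16)\ln(\delta L)=\Omega(H(\delta))$. $\square$

*Proof of Lemma 3:* We use the one-dimensional case of Bronshtein's theorem [Bro76]. For $0<\gamma\le1$, the concave functions on $[0,1]$ that vanish at $0$ and have slopes in $[0,1]$ can be covered by $e^{O(\gamma^{-1/2})}$ sup-norm balls of radius $\gamma$.

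Let $m=\lceil3/\delta\rceil$ and $\Lambda=\lceil\log_2(n/C)\rceil+1=O(L)$. Put $j_{-1}=0$ and $j_b=2^bC$ for $0\le b<\Lambda$, and let $I_b=[j_{b-1},j_b]$. Pad a sorted vector $v$ with zeros, and interpolate its partial sums linearly to a concave function $S$. We record two kinds of information about $v$.

First, record $\nu_b=\lfloor mv_{j_b}\rfloor$ and $\lfloor mS(j_b)/j_b\rfloor$ for $0\le b<\Lambda$. Both sequences are nonincreasing with entries in $\{0,\dots,m\}$. So there are at most $\binom{\Lambda+m}{m}^2$ possibilities.

Second, put $\nu_{-1}=m$ and $D_b=\nu_{b-1}-\nu_b$, so that $\sum_bD_b\le m$. On $[0,1]$, the function

$$f_b(u)=m\,\frac{S(j_{b-1}+u|I_b|)-S(j_{b-1})}{|I_b|}-\nu_bu$$

is concave, vanishes at $0$, and has slopes in $[0,D_b+1]$. Record a ball of radius $1$ that contains it. One ball suffices if $D_b=0$, and $e^{O(\sqrt{D_b})}$ balls suffice otherwise. The $D_b$ are integers, so together with Cauchy–Schwarz we get $\sum_b\sqrt{D_b}\le\min\{m,\sqrt{\Lambda m}\}$.

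If two vectors have the same records, their partial sums at $j\in I_b$ differ by at most

$$\frac{j_{b-1}+2|I_b|}{m}\le\delta\max\{j,C\}.$$

So the records define cells of diameter at most $\delta$.

To count the cells, note that $\ln\binom{\Lambda+m}{m}$ is at most $\Lambda\ln(2em/\Lambda)=O(\sqrt{\Lambda m})$ when $\Lambda\le m$. It is at most $m\ln(2e\Lambda/m)$ when $\Lambda>m$. In both cases the logarithm of the number of records is $O(m\ln(1+\sqrt{\Lambda/m}))=O(H(\delta))$.

For the second claim, pair vectors within cells as far as possible, and pair the rest arbitrarily. If a cell has probability $p$, the numbers of vectors that the two lists place in it differ by at most $\sqrt{2rp}$ in expectation. By Cauchy–Schwarz, the expected number of leftover pairs is at most $\sqrt{N_\delta r}\le\delta r$. Each of them has distance at most $1$. $\square$

## Appendix C: Proofs Omitted from Section 5

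For $z\in[0,1]^{K+1}$, define the linear functions

$$\Phi_\ell(z)=\alpha_\ell z_\ell-\frac1{2K}\sum_{j<\ell}z_j\ \in\ [-\tfrac12,1].$$

Take the mean of $\Phi_\ell(z)$ at a random level $\ell$. For $j<K$, the coefficient of $z_j$ is $\alpha_j\Pr[\ell\ge j]-\alpha_{j+1}\Pr[\ell\ge j+1]=0$. Therefore

$$\mathbb E_\ell[\Phi_\ell(z)]=z_K/2\le1/2.\tag{2}$$

*Proof of Lemma 4:* Let $\zeta_\ell=\frac13+\frac\ell{3K}$ for $\ell<K$, and let $\zeta_K=1$. Define

$$P_\ell=\Phi_\ell(\zeta)+\frac\ell{12K^2},\qquad u_\ell=\alpha_\ell\zeta_\ell-P_\ell=\frac1{2K}\sum_{j<\ell}\zeta_j-\frac{\ell}{12K^2}.$$

Since $\zeta$ is increasing and at least $1/3$, we have $P_\ell\ge0$ and $u_\ell\ge0$. Hence $P_\ell\le1$. By (2) and $\Pr[\ell=K]=1/2$, the mean of $P_\ell$ is at least $\frac12+\frac1{24K}$.

We build an allocation for each index $s$, with $\ell=\lambda(s)$. If $\ell=K$, let $x^s=e_C$. Otherwise let

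$$x^s=\frac13\,y^s+\Big(\zeta_\ell-\frac{\langle v^s,y^s\rangle}{3W}\Big)e_C.$$

The coefficient of $e_C$ lies in $[0,2/3]$, so $x^s\in X$. In both cases $\langle v^s,x^s\rangle=W\zeta_\ell$, and $\langle v^t,x^s\rangle\le W\zeta_\ell$ for all $t$. If $\ell<K$ and $t\ne s$, separation gives the stronger bound $\langle v^t,x^s\rangle\le W(\zeta_\ell-\delta/3)$.

Offer every permutation of $x^s$ at price $WP_{\lambda(s)}$, together with the empty option. Consider a bidder with index $s$ and level $\ell=\lambda(s)$. By the rearrangement inequality, we only need to examine the options that are aligned with her ranking. In units of $W$, her own option gives utility $u_\ell\ge0$.

An option of level $j\ge\ell$ gives her at most

$$\alpha_\ell\zeta_j-P_j=u_j-\frac{(j-\ell)\zeta_j}{2K}\le u_\ell,$$

because $\zeta$ is increasing.

An option of level $j=\ell-a$, with $a\ge1$, belongs to a different index. As $\alpha_\ell\ge1/2$, it gives her at most $u_j+\frac{a\zeta_j}{2K}-\frac\delta6$. On the other hand,

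$$u_\ell-u_j-\frac{a\zeta_j}{2K}=\frac{a(a-1)-a}{12K^2}\ge-\frac1{12K^2}=-\frac\delta6.$$

So her own option is optimal. Letting every other type choose a favorite option yields a BIC and IR mechanism with the stated revenue. $\square$

*Proof of Lemma 5:* Given an allocation rule, let $z(s)_\ell$ be the expected value to type $\sigma\cdot v^s$ of the allocation at the report $\alpha_\ell\,\sigma\cdot v^s$, averaged over $\sigma$ and divided by $W$. Then $z(s)\in[0,1]^{K+1}$, and it depends linearly on the allocation rule.

Suppose the mechanism is IR and $\gamma$-BIC. Let $U_\ell$ be the truthful utility of type $\alpha_\ell\,\sigma\cdot v^s$, averaged over $\sigma$. Then $U_0\ge0$, and the constraint against reporting one level lower gives

$$U_\ell\ge U_{\ell-1}+\frac{Wz(s)_{\ell-1}}{2K}-\gamma.$$

So the average payment at level $\ell$ is at most $W\Phi_\ell(z(s))+K\gamma$, and

$$\text{revenue}\le\frac WN\sum_s\Phi_{\lambda(s)}(z(s))+K\gamma.\tag{3}$$

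The right side involves only the allocation rule.

Each sample consists of an index, a ranking and a level. The first two are independent of $\lambda$. Let $\omega$ consist of the scheme's coins and the indices and rankings of the training samples. Let $\omega'$ consist of the indices and rankings of the fresh samples.

Given $\omega$ and $\omega'$, the allocation rule is determined by the advice and the $2B$ levels. Call these data the *transcript*. There are at most $T$ transcripts.

Fix $\omega$, $\omega'$ and a transcript $\tau$, and let $z^\tau$ come from the corresponding allocation rule. It does not depend on $\lambda$. Hence

$$Z_\tau=\frac1N\sum_s\Big(\Phi_{\lambda(s)}(z^\tau(s))-\frac12\Big)$$

is an average of independent variables. Each lies in an interval of length $3/2$ and has mean at most $0$, by (2). Hoeffding's lemma and the standard bound on a maximum of sub-Gaussian variables give

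$$\mathbb E_\lambda\big[\max\{0,\max_\tau Z_\tau\}\big]\le2\sqrt{\ln(T+1)/N}.$$

Let $G=\mathbb E_{\omega'}[\max\{0,\max_\tau Z_\tau\}]$. The output mechanism averages, over $\omega'$, the allocation rules of the transcripts that actually occur. By linearity, (3) is at most $W(\frac12+G)+K\gamma$. $\square$

This proof uses incentive constraints at types outside the support of $\mathcal F_\lambda$, but that is inessential. Modify each sample so that, with an arbitrarily small probability, its level is replaced by a uniform one. All the types used above then lie in the support. Both revenue bounds change arbitrarily little, and the maximum over transcripts already allows arbitrary levels.

## Appendix D: Proofs Omitted from Section 6

Let $\mathcal I$ denote the input to the linear program, namely the surrogates and the list of scenarios.

*Proof of Lemma 6:* Fix bidder $i$, her report, and her tie-breaking, so that $\sigma_i$ is fixed. Suppose the others are truthful. Their rankings are uniform and independent of their sorted types. Since $\rho$ is also uniform, the planted scenario is uniform and independent of those sorted types. This has two consequences:

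- the distribution of $\mathcal I$ does not depend on bidder $i$'s report; and
- $J$ is uniform and independent of $\mathcal I$, of all the replicas, and of the bidders' positions.

Given $\mathcal I$, a truthful bidder's replicas are i.i.d., and her position among them is uniform and independent of their values. Her perfect matching is a bijection that ignores this position, so her surrogate index is uniform.

Now condition on $\mathcal I$ and on bidder $i$'s replicas and position. By the above, $(\mathbf a_{-i},J)$ is uniform on $[r]^{k-1}\times[R]$. So if she is served with surrogate $a$, she receives item $\sigma_i(h)$ with probability exactly $\pi_{ih}^a$.

Let $v$ be her true type and $t$ its sorted version. Since $\pi_i^a$ is sorted, her expected value satisfies

$$\sum_hv_{\sigma_i(h)}\pi_{ih}^a\le\langle t,\pi_i^a\rangle,$$

with equality if she is truthful.

Thus her utility from any report is at most what a replica with the edge weights of $t$ gets in the VCG auction by submitting the reported weights. This is at most that replica's truthful VCG utility, which is nonnegative and which she attains by reporting truthfully. The distribution of $\mathcal I$, of her other replicas and of her position does not depend on her report. Averaging over them completes the proof. $\square$

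*Proof of Lemma 7:* Fix a bidder and drop the subscript $i$. Let

$$U(t)=\max_{0\le b\le r}\big(\langle t,\pi^b\rangle-q^b\big)\ge0.$$

By (1), $|U(t)-U(t')|\le2C\Delta(t,t')$. Pair the replicas with the surrogates as in Lemma 3. Let $u^a$ be the partner of $w^a$, and let $\Delta^a$ be the distance between them.

By (1) and the regret constraints, the edge from $u^a$ to surrogate $a$ has weight at least

$$U(w^a)-\xi^a-2C\Delta^a+\eta q^a\ \ge\ U(u^a)-\xi^a-4C\Delta^a+\eta q^a.$$

Let $A$ be the set of surrogates in the maximum-weight matching. That matching has weight at most $\sum_aU(u^a)+\eta\sum_{a\in A}q^a$. Comparing it with the pairing gives

$$\sum_{a\in A}q^a\ \ge\ \sum_a\Big(q^a-\frac{\xi^a}\eta-\frac{4C\Delta^a}\eta\Big).$$

The bidder's surrogate is uniform, and VCG prices are nonnegative. So her expected payment is at least $(1-\eta)\,\mathbb E[\frac1r\sum_{a\in A}q^a]$. Sum over the bidders, and use $\mathbb E[\frac1r\sum_a\Delta^a]\le2\delta=2\eta^2$. $\square$

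*Proof of Lemma 8:* Let $M$ be any BIC and IR mechanism, with $\pi_i(\cdot)$ and $q_i(\cdot)$ as in Lemma 1. We turn it into a solution of the linear program.

Fix the surrogates. For the analysis only, draw $r$ more sorted samples for each bidder, and pair them with her surrogates as in Lemma 3. Let $t_i^a$ be the partner of $w_i^a$, and write $\mathbb E'$ for expectation over these extra samples. For uniform $a$, the vector $t_i^a$ is distributed exactly as a sorted sample from $\mathcal F_i$. Define

$$\bar\pi_i^a=\mathbb E'[\pi_i(t_i^a)],\qquad q_i^a=\mathbb E'[q_i(t_i^a)],\qquad\Delta_i^a=\mathbb E'[\Delta(w_i^a,t_i^a)].$$

Then $\bar\pi_i^a\in X$, and $\frac1r\sum_{i,a}q_i^a$ is the revenue of $M$.

Apply Lemma 1 to $t_i^a$ and an independent copy of $t_i^b$, and apply (1) twice. This shows that surrogate $a$ prefers $(\bar\pi_i^b,q_i^b)$ to $(\bar\pi_i^a,q_i^a)$ by at most $4C\Delta_i^a$. The same bound holds for the empty option.

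Let $\bar\phi_{ih}(\mathbf a,g)$ be the probability, over the extra samples and the randomness of $M$, that bidder $i$ receives item $\sigma_i^g(h)$ at the reports $(\sigma_1^g\cdot t_1^{a_1},\dots,\sigma_k^g\cdot t_k^{a_k})$. These numbers satisfy the feasibility constraints.

For fixed $i,a,h$, consider the average of $\bar\phi_{ih}(\mathbf a,g)$ over $\mathbf a$ with $a_i=a$. As $g$ varies, these averages are i.i.d. variables in $[0,1]$ with mean $\bar\pi_{ih}^a$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ their average over $g$ is at least $\bar\pi_{ih}^a-\delta/n$ for every $i,a,h$.

On this event, scale down the entries of $\bar\phi$ so that the interim allocations are exactly

$$\pi_{ih}^a=\max\{0,\ \bar\pi_{ih}^a-\delta/n\}.$$

These vectors are sorted. The change lowers the value of each option by at most $\delta$, so $\xi_i^a=4C\Delta_i^a+\delta$ satisfies the regret constraints.

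Let $V=\frac1r\sum_{i,a}(q_i^a-\xi_i^a/\eta)$, which is defined whether or not the event occurs. We have $V\le kC$, and Lemma 3 gives

$$\mathbb E[V]\ge\text{revenue}(M)-9kC\eta.$$

On the event, $\mathrm{LP}\ge V$. Off it, $\mathrm{LP}\ge0$. Hence $\mathbb E[\mathrm{LP}]\ge\mathbb E[V]-\delta kC\ge\text{revenue}(M)-10kC\eta$. Taking the supremum over $M$ proves the lemma. $\square$

## Appendix E: Proof of Theorem 3

Take a 3-CNF formula in which each clause has three distinct variables. Create one coordinate for each pair $(j,\beta)$, where $j$ is a clause and $\beta\in\{0,1\}^3$. Let $d$ be the number of coordinates, and let $n=2d$.

For an assignment $x$, write $x|_j$ for its restriction to the variables of clause $j$. Define two words in $\{0,1\}^d$:

- $s(x)_{j,\beta}=1$ if and only if $x|_j=\beta$;
- $s'(x)_{j,\beta}=1$ if and only if $\beta\oplus x|_j$ satisfies clause $j$.

Then $s(x)\le s'(x')$ coordinatewise if and only if $x\oplus x'$ satisfies the formula.

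Number the coordinates by $b\in[d]$. For $s\in\{0,1\}^d$, let

$$v^s_{2b-1}=1-\frac{2b-1-s_b}{2d},\qquad v^s_{2b}=1-\frac{2b-1+s_b}{2d},\qquad y^s=\frac1d\sum_{b:\,s_b=1}e_{2b-1}.$$

Each $v^s$ is sorted and has sum $d$. Its partial sums are nondecreasing functions of $s$, and

$$\langle v^s-v^t,y^s\rangle=\frac{|\{b:s_b=1,\ t_b=0\}|}{2d^2}.\tag{4}$$

The circuit draws a uniform $x$. It outputs the *low* type $\frac12v^{s(x)}$ or the *high* type $v^{s'(x)}$, each with probability $1/2$.

**Satisfiable formulas.** Let $x^*$ be a satisfying assignment. Pair the low type $t=\frac12v^{s(x)}$ with the high type $t'=v^{s'(x\oplus x^*)}$. Then $S_j(t')\ge2S_j(t)$ for all $j$.

In any BIC and IR mechanism, $\pi(t)$ is sorted by Lemma 1. So $\langle t',\pi(t)\rangle\ge2\langle t,\pi(t)\rangle\ge2q(t)$. By Lemma 1 again,

$$d-q(t')\ \ge\ \langle t',\pi(t)\rangle-q(t)\ \ge\ q(t).$$

Thus $q(t)+q(t')\le d$. Averaging over $x$ gives $\mathrm{OPT}\le d/2=n/4$.

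**Unsatisfiable formulas.** For each low word $s=s(x)$, offer at price $d/4$ all permutations of

$$\frac12y^s+\Big(\frac12-\frac{\langle v^s,y^s\rangle}{2d}\Big)e_n\ \in X.$$

By (4), this option is worth exactly $d/2$ to $v^s$, and at most $d/2$ to every $v^t$. It is worth at most $d/2-1/(4d^2)$ to every high type. Also offer the empty option, and the grand bundle at price $3d/4+1/(4d^2)$.

It is then optimal for each low type to buy her own option, and for each high type to buy the grand bundle. The revenue is $d/2+1/(8d^2)=n/4+1/(2n^2)$.

For the last assertion of the theorem, run the supposed algorithm with $\epsilon=1/(4n^3)$. Its mechanism earns at most $n/4$ in the first case, and at least $n/4+1/(4n^2)$ in the second. Since payments are polynomially bounded, polynomially many simulations distinguish the two cases. $\square$

## Appendix F: Proof of Corollary 1

We use two estimates. We always have $\ln\Gamma\le\sqrt L/\epsilon$. When $\epsilon\sqrt L\le1$, we also have $\ln\Gamma\ge(\ln2)\sqrt L/\epsilon$.

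For part 1, the upper bounds follow from Theorem 2, using $\sqrt L/\epsilon\le(L+\epsilon^{-2})/2$ in general and $L=\ln2$ for additive bidders.

For the lower bounds, suppose the budget is $n^af(\epsilon)$. For an additive bidder, apply Theorem 1 with $n=\lceil\epsilon^{-2}\rceil$. For a unit-demand bidder, take $n=\lfloor e^{\kappa/\epsilon^2}\rfloor$ for a small constant $\kappa$. For small $\epsilon$, Theorem 1 gives

$$\ln f(\epsilon)\ge\big(c\sqrt\kappa\,\ln2-a\kappa\big)/\epsilon^2,$$

and the coefficient is positive when $\kappa$ is small enough.

For part 2, take $\epsilon=\kappa\sqrt L/\ln n$. With $\kappa=1$ we get $\Gamma\le n$, so Theorem 2 runs in polynomial time. With $\kappa\le1/2$ we get $\Gamma\ge n^{(\ln2)/\kappa}$. So for small $\kappa$ and large $n$, Theorem 1 excludes any given polynomial budget. $\square$
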